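# Fail-Safe Reparameterization: Exact Smooth Sampling Paths Through Accept/Reject Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

The reparameterization trick needs a sampler whose output is differentiable in the parameters, and accept/reject steps are the standard reason why it is unavailable. We remove this obstacle with a safety layer. The layer measures how close a run came to changing one of its decisions, and moves the outputs of close runs to a Gaussian fallback. It is non-injective, and the densities of its pieces add up exactly to the original density. As a result, every rejection sampler with a smoothly parameterized acceptance probability and a Gaussian lower bound on its target can be made infinitely differentiable in the parameters. This holds in any dimension and needs no normalizing constant or distribution function. We also give a single elementary, infinitely differentiable formula that turns a fixed number of uniforms into an exact Gamma variable of any shape, and hence into Beta and Dirichlet variables. The variance of its logarithmic derivative is optimal up to an absolute constant.

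## 1 Introduction and Related Work

Variational inference and policy optimization both require gradients of expectations $\mathbb E_{p_\theta}f$. A popular way to estimate them is to differentiate the sampler itself. For many basic distributions, however, the standard samplers are discontinuous in $\theta$.

**The reparameterization trick.** One writes a sample as $T(\theta,\varepsilon)$, where the law of the noise $\varepsilon$ does not depend on $\theta$, and differentiates $f(T(\theta,\varepsilon))$ (Kingma and Welling, 2014). This is easy for location-scale families and for families with an explicit quantile function.

**The accept/reject obstacle.** In a rejection sampler, a small change of $\theta$ can turn an acceptance into a rejection. The output then jumps, and the pathwise gradient is biased. Mohamed et al. (2020, Sec. 5.3.1) give this as the reason why the Gamma sampler provides no differentiable path. Figurnov et al. (2018) list truncated, mixture, Gamma, Beta, Dirichlet and von Mises distributions as outside the scope of the explicit trick. We ask whether these families, and rejection samplers in general, have explicit, exact and differentiable sampling paths.

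**Existing remedies and their limitations.** One line of work keeps the sampler and changes the *gradient estimator*. It adds score-function terms (Ruiz et al., 2016; Naesseth et al., 2017), boundary terms (Lee et al., 2018) or jump terms (Arya et al., 2022). Implicit reparameterization instead differentiates distribution functions (Graves, 2016; Figurnov et al., 2018; Jankowiak and Obermeyer, 2018). This requires special functions or quadrature, and in higher dimensions tractable conditional distribution functions.

A second line of work seeks *one-liners*: fixed elementary expressions in finitely many uniforms (Devroye, 1996). It is the closest to our Gamma result. Greaves (2026a) found one for shapes below one, and that formula is continuous and piecewise smooth. Greaves (2026b) and Devroye (2026) extend fixed-cost generation to further shapes and families, drawing on the acceptance-complement method of Kronmal and Peterson (1981). That method removes the loop of rejection sampling but keeps its jump. We are not aware of a differentiable one-liner for all Gamma shapes, or of an explicit exact smooth path for general unnormalized targets.

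**Ideas we build on.** The main idea comes from safe imitation learning. Geiger and Straehle (2022) append to a generative policy a *safety layer* that keeps safe samples and moves unsafe ones. The layer is a non-injective piecewise diffeomorphism, so its output density is a sum of change-of-variables terms. We call a run of a sampler unsafe if it is close to a discontinuity, and we choose the pieces so that this sum equals the original density.

We also use four classical ingredients:

1. A uniform variable can be recycled after a comparison (Devroye, 1986).
2. Independent uniforms can be merged into one, as in Fisher's combination of p-values.
3. A minorization lets one split a known component off a law (Nummelin, 1978).
4. Rotations preserve a pair of independent standard Gaussians, as used in elliptical slice sampling (Murray et al., 2010).

**Main contributions and paper structure.**

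- We construct a safety layer that makes a branching sampler smooth without changing its law, and we bound the moments of its gradient (Sec. 3).
- We apply it to rejection samplers with unnormalized targets (Thm. 2), including von Mises and truncated normal laws, and to Gaussian mixtures (Prop. 4). The Gaussian lower bound that we assume cannot simply be dropped (Prop. 3).
- We give a smooth one-liner for all Gamma, Beta and Dirichlet parameters, with matching upper and lower variance bounds for the Gamma family (Thm. 3).

Proofs are in Appendix A.

## 2 Setting and Problem Formulation

**Setting and definitions.**

- The *parameter* $\theta$ ranges over an open set $\Theta\subset\mathbb R^m$. *Smooth* means $C^\infty$. We write $\nabla$ for the derivative in $\theta$, $|\cdot|$ for the Euclidean or Frobenius norm, and $\varphi$ for the standard Gaussian density on $\mathbb R^d$.
- A *branching sampler* draws noise $\omega$, whose law does not depend on $\theta$, and independent uniforms $V_1,V_2,\dots\in(0,1)$. It then walks down a fixed binary tree. At step $j$, in node $b$, it *accepts* if $V_j<\alpha_b(\theta,\omega)$ and *rejects* otherwise, and moves to the corresponding child. At a leaf $b$ it outputs $X_b(\theta,\omega)\in\mathbb R^d$.
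- The functions $\alpha_b\in(0,1)$ and $X_b$ are measurable, and smooth in $\theta$.
- $B$ is the leaf reached, $J\ge1$ is its depth, and $X=X_B$ is the *pre-safe sample*. We assume that, almost surely, $J$ is bounded on every compact subset of $\Theta$.
- $\pi_j\in\{\alpha,1-\alpha\}$ is the probability of the decision taken at step $j$, and $S=\max_{j\le J}|\nabla\log\pi_j|$. In $\nabla X$, $\nabla\log\pi_j$ and similar expressions, the leaf is held fixed.

**Goal formulation.** A *smooth reparameterization* of a family $(p_\theta)$ is a map $T(\theta,\varepsilon)$, with $\theta$-free noise $\varepsilon$, such that:

- **(R1)** $T(\theta,\varepsilon)$ has law $p_\theta$ for every $\theta$.
- **(R2)** For almost every $\varepsilon$, the map $\theta\mapsto T(\theta,\varepsilon)$ is smooth on all of $\Theta$.
- **(R3)** Every $\theta$ has a neighborhood on which $\mathbb E|\nabla T|^r$ is bounded, for some $r>1$.

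These conditions imply that pathwise gradients are unbiased. That is, $\nabla\mathbb E_{p_\theta}f=\mathbb E\nabla[f(T)]$ for every $\theta$ and every integrable Lipschitz $C^1$ function $f$ (Fact 1 in Appendix A).

We want $T$ to be explicit, with no root finding or integration. We say that it is in *closed form* if it is a fixed finite expression in $\theta$ and finitely many uniforms, built from arithmetic, $\exp$, $\log$, $\sin$, $\cos$ and $\operatorname{sign}$, with variables allowed to recur. This is an extended one-liner in the sense of Devroye (1996).

## 3 General Theoretical Tools for Smoothing Branching Samplers

We first measure how far a run is from a discontinuity (Sec. 3.1). We then use this measurement to build the layer (Sec. 3.2) and analyze its gradient (Sec. 3.3).

### 3.1 Inference of a Uniform Safety Margin from One Run

Let $\alpha$ be the threshold used at step $j$. The *margin* of this decision is

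$$W_j=\frac{|V_j-\alpha|}{\pi_j}\in[0,1).$$

The output can jump only where a margin vanishes. We merge the margins with the operation

$$u\oplus v=\frac2n+\frac{2\log(n-1)}{n^2},\qquad n=\frac1u+\frac1v,$$

setting $u\oplus v=0$ if $uv=0$.

The *total margin* $U$ is the merge of $W_1,\dots,W_J$ along a balanced binary tree. That is, we recursively merge the first $\lceil J/2\rceil$ margins and the remaining ones, and apply $\oplus$ to the two results. For $J=1$ we set $U=W_1$.

**Proposition 1 (Uniform total margin).** *For fixed $\theta$, conditionally on $(\omega,B)$, the total margin $U$ is uniform on $(0,1)$. It always satisfies $U\le4J^2\min_jW_j$. Where all margins are positive, $U$ is a smooth function of them, and $|\nabla U|\le4J^2S$.*

So $U$ detects every nearby discontinuity, and yet it is independent of the sample.

### 3.2 A Safety Layer That Leaves the Density Unchanged

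On unsafe runs we want to output a fallback that does not depend on the decisions. To preserve the law, the mass that we remove must be distributed like the fallback.

**Definition 1 (Floor weight).** A *floor weight* is a collection of measurable functions $\beta_b(\theta,\omega)\in(0,1]$, one per leaf and smooth in $\theta$, such that $\beta=\beta_B$ satisfies

$$\mathbb E[\beta f(X)]=c_\theta\int f\varphi\qquad\text{for all bounded measurable }f, \tag{1}$$

for some constant $c_\theta$. The constant need not be known.

For example, if the density of $X$ is proportional to $g_\theta\ge\kappa_\theta\varphi$, then $\beta=\kappa_\theta\varphi(X)/g_\theta(X)$ satisfies (1).

Fix the smooth step function

$$\chi(t)=\frac\pi2\cdot\frac{e(2t-1)}{e(2t-1)+e(2-2t)},$$

where $e(x)=\exp(-1/x)$ for $x>0$ and $e(x)=0$ otherwise. It equals $0$ for $t\le1/2$ and $\pi/2$ for $t\ge1$. With an independent *fallback* $Y\sim\varphi$, the *safety layer* outputs

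$$T=\sin\chi(U/\beta)\,X+\cos\chi(U/\beta)\,Y. \tag{2}$$

Thus $T=X$ if $U\ge\beta$, and $T=Y$ if $U\le\beta/2$.

To see why the law is preserved, suppose that $X$ has density $p$ and that $\beta(x)=c\varphi(x)/p(x)<1$ is smooth. Cut the space of triples $(x,y,u)$ into two pieces:

- On $\{u>\beta(x)\}$, keep $(x,y)$ and rescale $u$ to $(0,1)$.
- On $\{u<\beta(x)\}$, rescale $u$ to $t=u/\beta(x)$ and rotate $(x,y)$ as in (2).

This is a two-to-one piecewise diffeomorphism with Jacobians $1/(1-\beta)$ and $1/\beta$. The density formula of Geiger and Straehle (2022, Prop. 3) gives the output density

$$(1-\beta(x))\,p(x)\varphi(y)+c\,\varphi(x)\varphi(y)=p(x)\varphi(y).$$

**Proposition 2 (Exactness and smoothness).** *For any branching sampler with a floor weight, $T$ has the same law as $X$ for every $\theta$, and $T$ satisfies (R2).*

*If moreover the tree is finite, $\omega$ ranges over an open subset of a Euclidean space, and all $\alpha_b,X_b,\beta_b$ are jointly smooth, then $T$ is jointly smooth in $(\theta,\omega,V,Y)$.*

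### 3.3 Analysis of the Pathwise Gradient

The layer moves at speed of order $1/\beta$, but only on an event of probability $\beta/2$. This gives the following bound.

**Theorem 1 (Gradient moments).** *For every $r\ge1$ there is a constant $C_r$, depending only on $r$, such that for every $\theta$,*

$$\mathbb E|\nabla T|^r\le C_r\,\mathbb E\Big[|\nabla X|^r+(|X|+\sqrt d)^r\big(\beta^{1-r}(J^2S)^r+\beta\,|\nabla\log\beta|^r\big)\Big]. \tag{3}$$

*In particular, $T$ is a smooth reparameterization of the law of $X$ if, near each $\theta$, the right-hand side is bounded for some $r>1$.*

The bound is polynomial in the number $J$ of decisions, although the sampler may have exponentially many leaves.

## 4 Method: Fail-Safe Reparameterization

The method consists of three modules.

**(a)** The **pre-safe sampler** runs unchanged and returns $X$ and its floor weight $\beta$.

**(b)** The **margin module** computes $U$ from the comparisons that the run has already made.

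**(c)** The **safety layer** draws $Y$ and returns (2).

Gradients are obtained by ordinary automatic differentiation along the executed path. No other branch is explored, and no correction term is added.

### 4.1 Rejection Samplers with Unnormalized Targets

Following Naesseth et al. (2017), we work in coordinates in which the proposal density $q$ does not depend on $\theta$. Proposals $\xi_1,\xi_2,\ldots\sim q$ are accepted with probability $\alpha_\theta(\xi_j)$, so the target is $p_\theta\propto\alpha_\theta q$. We assume $\alpha_\theta\le1/2$. Halving $\alpha_\theta$ achieves this and doubles the expected number of trials.

**Theorem 2 (Smooth rejection sampling).** *Let $\alpha_\theta(x)\in(0,1/2]$ be smooth in $\theta$. Assume $\alpha_\theta q\ge\kappa_\theta\varphi$ for a smooth $\kappa_\theta>0$. Apply (2) with*

$$\beta=\frac{\kappa_\theta\varphi(X)}{\alpha_\theta(X)q(X)}.$$

*Then $T$ satisfies (R1) and (R2), and it needs no further proposals or evaluations of $\alpha_\theta$.*

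*Assume in addition that the following are locally bounded in $\theta$:*

- *each moment of $|\xi|$ and of $|\nabla\log\alpha_\theta(\xi)|$ under $q$;*
- *the integral $\int p_\theta^{1+s}\varphi^{-s}$, for some $s>0$.*

*Then (R3) holds for every $1<r<1+s$. In particular, the gradient has finite variance if $s>1$.*

**Specific instantiations.**

- *Targets with Lipschitz score.* Let $g_\theta=\alpha_\theta q$ be positive and jointly smooth, and let $\nabla_x\log g_\theta$ be $L$-Lipschitz for all $\theta$. Taylor's formula gives
$$g_\theta(x)\ge g_\theta(0)\,e^{-|\nabla_x\log g_\theta(0)|^2/(2L)}\,e^{-L|x|^2}.$$
After a fixed rescaling of $x$, this is the required lower bound.
- *Von Mises and truncated normal laws.* Let $g_\theta$ be a smooth unnormalized density on $[0,1]$ with smooth bounds $0<l_\theta\le g_\theta\le m_\theta$. Take $q=\varphi$ on $\mathbb R^2$, so that $u(x)=e^{-|x|^2/2}$ is uniform under $q$. Set $\alpha_\theta=g_\theta(u)/(2m_\theta)$ and $\kappa_\theta=l_\theta/(2m_\theta)$. Then $p_\theta/\varphi$ is bounded and $u$ is Lipschitz, so $u(T)$ is a smooth reparameterization with all gradient moments finite. An affine map of the interval covers the von Mises family and normals truncated to a bounded interval, including dependence on the endpoints.

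A small floor makes (3) large. No reparameterization can avoid this in general.

**Proposition 3 (Cost of a small floor).** *For $d=1$, $q=\varphi$, $\theta\in(0,1)$ and $0\le\kappa\le1/4$, let*

$$\alpha_\theta(x)=\kappa+\tfrac{\theta}{4}\mathbf 1_{x>1}+\tfrac{1-\theta}{4}\mathbf 1_{x<-1}.$$

*There are absolute constants $c,C>0$ such that the following holds at $\theta=1/2$ for all $\kappa>0$.*

- ***Lower bound:*** *every smooth reparameterization has $\mathbb E|\nabla T|^2\ge c/\kappa$.*
- ***Upper bound:*** *the one from Thm. 2 has $\mathbb E|\nabla T|^2\le C/\kappa$.*

*For $\kappa=0$, no map satisfying (R1) is almost surely continuous in $\theta$.*

### 4.2 Gaussian Mixtures

Consider $\sum_{k=1}^Kw_k\mathcal N(\mu_k,L_kL_k^\top)$ with $K\ge2$. The parameters are the positive weights, the means, and the invertible matrices $L_k$.

For $k=1,\dots,K-1$ in turn, accept component $k$ with probability $w_k/(w_k+\dots+w_K)$. If all are rejected, take $k=K$. With $\xi\sim\varphi$ and $\tau^{-2}=2\sum_l|L_l^{-1}|^2$, set

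$$X=\frac{\mu_k+L_k\xi}{\tau},\qquad\beta=\exp\Big(\tfrac12|\xi|^2-\tfrac12|X|^2-|L_k^{-1}\mu_k|^2\Big).$$

**Proposition 4 (Mixtures).** *For fixed $K$ and $d$, the map $\tau T$ is a closed-form smooth reparameterization of the mixture in all its parameters, including the weights.*

## 5 A Smooth Closed Form for Gamma, Beta and Dirichlet Variables

For the Gamma family we want a fixed number of operations and a variance bound that is uniform in the shape $a>0$. Put $A=a+1$ and $\sigma=\sqrt{7/12}$.

**Coordinates.** We first choose a coordinate in which both tails are nearly Gaussian, uniformly in $A$. Let

$$v(s)=\Big(\frac s2+\sqrt{1+\frac{s^2}4}\Big)^2,\qquad\psi(s)=\log\frac{1+v}2+\frac{v-1}{2v},\qquad\Lambda(y)=e^y-1-y,$$

and

$$g_A(x)=\psi'(s)\,e^{-A\Lambda(\psi(s))},\qquad s=\frac{\sigma x}{\sqrt A}.$$

If $X$ has density proportional to $g_A$, then $Ae^{\psi(\sigma X/\sqrt A)}$ is Gamma$(A)$.

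**Normalization.** To avoid evaluating the gamma function we use the identity

$$\frac1{\Gamma(A)}=\frac{e^AA^{1-A}}{\pi}\int_0^\pi e^{-A\Phi(t)}\,dt,\qquad\Phi(t)=1-t\cot t+\log\frac t{\sin t}, \tag{4}$$

valid for $A>0$ (Temme, 1996; DLMF, Eq. 5.9.2_5). For earlier use of this integral in fixed-cost generation, see Greaves (2026b).

Let $H_A(t)=e^{-A\Phi(t/\sqrt A)}$ for $0<t<\pi\sqrt A$, and $H_A(t)=0$ for $t\ge\pi\sqrt A$. For $\zeta\in(0,1)$ put

$$\hat\gamma_A(\zeta)=\frac\sigma\pi\big(H_A(\zeta)+\zeta^{-2}H_A(1/\zeta)\big).$$

**Pre-safe sampler.** We use a multi-trial acceptance-complement scheme. Let $q$ be the density of $\mathcal N(0,4)$ and let $\delta=(35/36)^{133}$. For $j=1,\dots,133$, draw $\xi_j\sim q$ and a uniform $\zeta_j$, and accept with probability

$$\alpha_j=\frac{\hat\gamma_A(\zeta_j)\,g_A(\xi_j)-\delta\varphi(\xi_j)}{36(1-\delta)\,q(\xi_j)}. \tag{5}$$

Let $X$ be the first accepted proposal, or an independent $\xi_0\sim\varphi$ if there is none.

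**Output.** Compute $T$ by (2) with $\beta=e^{-X^2/2}/(6g_A(X))$. With one more uniform $U_0$, return

$$G=A\,\exp\big(\psi(\sigma T/\sqrt A)\big)\,U_0^{1/a}. \tag{6}$$

All Gaussians are generated by the Box–Muller formula, so $G$ is a function of $a$ and a fixed number $N$ of uniforms.

**Theorem 3 (Smooth Gamma one-liner with optimal variance order).** *The map $G:(0,\infty)\times(0,1)^N\to(0,\infty)$ is in closed form and jointly smooth. It is a smooth reparameterization of the family Gamma$(a)$, $a>0$, and satisfies (R3) with $r=2$.*

- ***Upper bound:*** *for an absolute constant $C$ and all $a>0$,*
$$\operatorname{Var}(\partial_a\log G)\le C\,(a^{-3}+a^{-4}).$$
- ***Lower bound:*** *let $\tilde G>0$ be any map that satisfies (R1) for this family, has $C^1$ paths, and has $\mathbb E(\partial_a\log\tilde G)^2$ locally bounded. Then for all $a>0$,*
$$\operatorname{Var}(\partial_a\log\tilde G)\ge\tfrac19\,(a^{-3}+a^{-4}).$$

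*For independent copies $G_1,\dots,G_K$ with shapes $a_1,\dots,a_K$, the vector $(G_k/\sum_lG_l)_k$ is a closed-form smooth reparameterization of the Dirichlet family with finite gradient variance. The case $K=2$ gives the Beta family.*

## 6 Conclusion

Accept/reject steps do not rule out an exact differentiable sampling path. A safety layer can absorb the jumps while its pieces add up to the original density. This gives explicit smooth reparameterizations for rejection samplers with a Gaussian floor, and closed forms for the Gamma, Beta, Dirichlet and Gaussian mixture families.

The results have limitations:

- We report no experiments, and the constants in Sec. 5 are not optimized. We do not claim an advantage in speed or variance over implicit reparameterization where that is available.
- For mixtures we prove unbiasedness, but the variance can be infinite.
- Our von Mises and truncated normal samplers use a random number of trials, and their bounds are not uniform in the parameters.
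- Formula (6) is smooth but not real analytic. We leave open whether a real-analytic one exists.

### Broader Impact Statement

This work is theoretical. Its guarantees assume exact real arithmetic. When $\beta$ is very small, the gradient is carried by rare events that a finite sample may miss, so (3) should be examined before the method is used.

## Appendix A: Proofs with Remarks

We use the following standard fact.

**Fact 1.** *Let $Z(\theta)$ be integrable with almost surely $C^1$ paths. Suppose that near each $\theta$, $\mathbb E|\nabla Z|^r$ is bounded for some $r>1$. Then $\mathbb EZ$ is $C^1$ and $\nabla\mathbb EZ=\mathbb E\nabla Z$.*

*Proof.* The gradients are locally uniformly integrable and almost surely continuous, so $\mathbb E\nabla Z$ is continuous. By Fubini's theorem, the increment of $\mathbb EZ$ along a short segment is the line integral of $\mathbb E\nabla Z$. ∎

### A.1 Proofs for Sec. 3

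#### A.1.1 Proof of Prop. 1

*Individual margins.* Fix $\theta$, $\omega$ and a leaf $b$. The event $\{B=b\}$ says that each $V_j$ on the path to $b$ lies in a given interval of length $\pi_j$. Up to endpoints, $W_j$ maps this interval affinely onto $(0,1)$. So the margins are conditionally independent uniforms.

We have $W_j=1-V_j/\pi_j$ after an acceptance and $W_j=1-(1-V_j)/\pi_j$ after a rejection. In both cases $\nabla W_j=(1-W_j)\nabla\log\pi_j$, so $|\nabla W_j|\le S$.

*One merge.* For independent uniforms $u,v$ and $n\ge2$, partial fractions give

$$Q(n):=P\Big(\frac1u+\frac1v>n\Big)=\frac1{n-1}+\int_1^{n-1}\frac{dy}{y^2(n-y)}=\frac2n+\frac{2\log(n-1)}{n^2}.$$

Hence $u\oplus v=Q(1/u+1/v)$ is uniform, and $\oplus$ maps $(0,1)^2$ smoothly into $(0,1)$.

Since $\log(n-1)/n\le1/e$, we have $Q(n)\le4/n$ and

$$0\le-n^2Q'(n)=2-\frac2{n-1}+\frac{4\log(n-1)}n\le4.$$

Using $u^{-2}+v^{-2}\le(1/u+1/v)^2$, we obtain

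$$u\oplus v\le4\min(u,v),\qquad|\partial_u(u\oplus v)|+|\partial_v(u\oplus v)|\le4.$$

*The tree.* Each merge combines functions of disjoint sets of margins, so $U$ is uniform by induction. The depth is $\lceil\log_2J\rceil$, and $4^{\lceil\log_2J\rceil}\le4J^2$. Induction therefore gives $U\le4J^2\min_jW_j$ and $\sum_j|\partial U/\partial W_j|\le4J^2$. The chain rule finishes the proof. ∎

#### A.1.2 Proof of Prop. 2

*Exactness.* Given $(\omega,B)$, the variables $X$ and $\beta$ are fixed, $U$ is uniform, and $Y$ is an independent standard Gaussian. Split according to whether $U\ge\beta$, and substitute $t=U/\beta$ on the other piece. For bounded measurable $f$,

$$\mathbb Ef(T)=\mathbb E[(1-\beta)f(X)]+\int_0^1\mathbb E[\beta f_t(X)]\,dt,$$

where $f_t(x)=\mathbb Ef(\sin\chi(t)\,x+\cos\chi(t)\,Y)$.

Rotation invariance gives $\int f_t\varphi=\int f\varphi$. By (1), the right-hand side equals

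$$\mathbb Ef(X)-c_\theta\int f\varphi+c_\theta\int f\varphi=\mathbb Ef(X).$$

*Smoothness.* Fix noise for which $J$ is bounded on compact sets, and fix $\theta_0$. On a closed ball around $\theta_0$ we have $J\le J_0$. Only finitely many leaves occur there, so $\beta\ge\beta_0>0$ on the ball.

If all margins at $\theta_0$ are positive, the leaf is constant near $\theta_0$. Then (2) is a composition of smooth functions.

Otherwise, let $j$ be the first step whose margin vanishes at $\theta_0$. The first $j-1$ decisions are constant near $\theta_0$, so step $j$ takes place in the same node $b$. Whichever decision is taken there,

$$W_j(\theta)\le\frac{|V_j-\alpha_b(\theta,\omega)|}{\min(\alpha_b,1-\alpha_b)}\longrightarrow0\qquad(\theta\to\theta_0).$$

By Prop. 1, $U\le4J_0^2W_j<\beta_0/2$ near $\theta_0$. Hence $T=Y$ on a whole neighborhood of $\theta_0$, and $T$ is smooth there.

For joint smoothness, apply the same two cases to a neighborhood of a point $(\theta_0,\omega_0,V_0,Y_0)$. ∎

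#### A.1.3 Proof of Thm. 1

For fixed $\theta$, almost surely no margin vanishes. Put $t=U/\beta$ and differentiate (2):

$$\nabla T=\sin\chi(t)\,\nabla X+\chi'(t)\big(\cos\chi(t)\,X-\sin\chi(t)\,Y\big)\Big(\frac{\nabla U}\beta-t\,\nabla\log\beta\Big)^{\!\top}.$$

The function $\chi'$ is bounded and vanishes outside $(1/2,1)$. So Prop. 1 gives

$$|\nabla T|\le|\nabla X|+C\,\mathbf 1_{\{\beta/2<U<\beta\}}\,(|X|+|Y|)\Big(\frac{J^2S}\beta+|\nabla\log\beta|\Big).$$

Given $(\omega,B,Y)$, only the indicator is random, and its mean is $\beta/2$. Take $r$-th powers and expectations, and use $\mathbb E|Y|^r\le C_rd^{r/2}$. This proves (3). The last statement follows with Prop. 2. ∎

### A.2 Proofs for Sec. 4

#### A.2.1 Proof of Thm. 2

*Running time.* Take $\omega=(\xi_j)_j$. For compact $K\subset\Theta$, the events $\{V_j<\min_{\theta\in K}\alpha_\theta(\xi_j)\}$ are independent and have the same positive probability. Almost surely one of them occurs, and this bounds $J$ on $K$. Exhausting $\Theta$ by countably many compact sets verifies the assumption of Sec. 2.

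*Floor weight.* Let $Z_\theta=\int\alpha_\theta q\in[\kappa_\theta,1/2]$. We have $\beta\in(0,1]$, and $\beta p_\theta=(\kappa_\theta/Z_\theta)\varphi$ gives (1). So Prop. 2 yields (R1) and (R2).

*Moments.* On each leaf the output is a proposal, so $\nabla X=0$. Since $\alpha\le1/2$,

$$|\nabla\log(1-\alpha)|\le|\nabla\log\alpha|. \tag{7}$$

For any function $h\ge0$, Wald's identity gives

$$\mathbb E\max_{j\le J}h(\xi_j)\le\mathbb E\sum_{j\le J}h(\xi_j)=\frac{\mathbb Eh(\xi_1)}{Z_\theta}.$$

Hence each moment of $S$, $|X|$ and $|\nabla\log\beta|$ is locally bounded. The same holds for the geometric variable $J$. Finally,

$$\mathbb E\beta^{-s}=(Z_\theta/\kappa_\theta)^s\int p_\theta^{1+s}\varphi^{-s}$$

is locally bounded. For $r-1<s$, Hölder's inequality now bounds (3) locally. ∎

#### A.2.2 Proof of Prop. 3

Let $\rho=\frac14\int_1^\infty\varphi$. The acceptance rate is $Z=\kappa+\rho\in[\rho,1/2]$, which does not depend on $\theta$.

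*Lower bound.* Fix a smooth $f$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$. Then $\nabla\mathbb E_{p_\theta}f=\rho/Z\ge2\rho$, whereas $\mathbb E_{p_\theta}f'^2\le C\kappa$. By Fact 1 and Cauchy–Schwarz,

$$4\rho^2\le\big(\mathbb E[f'(T)\nabla T]\big)^2\le C\kappa\,\mathbb E|\nabla T|^2.$$

*Upper bound.* At $\theta=1/2$ we have $S\le2$, $|\nabla\log\beta|\le2$ and $\beta\ge2\kappa$. Each moment of $J$ and $X$ is bounded independently of $\kappa$, because $Z\ge\rho$. Apply (3) with $r=2$.

*The case $\kappa=0$.* Almost surely, $|T(\theta)|\ge1$ for all rational $\theta$. A continuous path therefore never changes sign. But (R1) requires $P(T(\theta)>0)=\theta$. ∎

#### A.2.3 Proof of Prop. 4

Since $\xi=L_k^{-1}(\tau X-\mu_k)$,

$$\tfrac12|\xi|^2\le\tau^2|L_k^{-1}|^2|X|^2+|L_k^{-1}\mu_k|^2\le\tfrac12|X|^2+|L_k^{-1}\mu_k|^2.$$

Thus $\beta\le1$. Given $k$, the density of $X$ is proportional to $e^{-|\xi|^2/2}$. Multiplying it by $\beta$ gives a multiple of $\varphi$, and summing over $k$ proves (1).

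On a compact set of parameters, $J$ and $S$ are bounded. There, $|X|$, $|\nabla X|$, $|\log\beta|$ and $|\nabla\log\beta|$ are at most $C(1+|\xi|^2)$. So (3) is bounded once $(r-1)C<1/2$. Multiplication by the smooth scalar $\tau$ preserves (R2) and (R3).

There are $K$ leaves and all ingredients are elementary, so the map is in closed form. ∎

**Remark 1.** Finitely many case distinctions can be written with $\operatorname{sign}$. In a branch that is not taken, the arguments can be replaced by constants in the same way, so no function is evaluated outside its domain.

### A.3 Proof of Thm. 3

Throughout, $C$ denotes absolute constants. We have $A>1$, and so $|s|\le|x|$ for $s=\sigma x/\sqrt A$.

**Step 1: the coordinate $\psi$.** Note that $s=\sqrt v-1/\sqrt v$. Put

$$z=\frac{v-1}{2v}<\frac12,\qquad F=\frac{2v^2+v+1}{(1+v)^2}=1+\frac z{2(1-z)^2},\qquad M=\frac{(1-z)(e^z-1)}z,$$

with $M=1$ at $z=0$. Direct calculation gives

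$$\frac{d\psi}{dv}=\frac{(1+v)F}{2v^2},\qquad\frac{ds}{dv}=\frac{1+v}{2v^{3/2}},\qquad e^\psi-1=(v-1)\,\frac{1+M}2.$$

Hence

$$\psi'(s)=\frac F{\sqrt v},\qquad(\Lambda\circ\psi)'(s)=D\,s,\qquad D=\frac{1+M}2\,F.$$

In particular, $\psi$ is an increasing diffeomorphism of $\mathbb R$. We claim that $7/8\le D\le5/3$.

*Case $z\le0$.* Here $7/8\le F\le1$. For $b=-z$ we have $b/(1+b)\le1-e^{-b}\le\min(1,b)$, which gives $1\le M\le2$. So $7/8\le D\le3/2$.

*Case $0\le z<1/2$.* Here $1+z/2\le F\le1+2z$. From $e^z-1\ge z$ and the series $M=1-\sum_{n\ge1}nz^n/(n+1)!$ we get

$$1-z\le M\le1-\frac z2-\frac{z^2}3.$$

Therefore

$$\frac{15}{16}\le1-\frac{z^2}4\le D\le1+\frac{7z}4-\frac{2z^2}3-\frac{z^3}3\le\frac53.$$

The last polynomial increases on $[0,1/2]$ and equals $5/3$ at $1/2$. This proves the claim.

Integrating the claim and using $\sigma^2=7/12$ yields

$$\frac{49}{192}\,x^2\le A\Lambda(\psi(s))\le\frac{35}{72}\,x^2.$$

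For $s\ge0$ we have $1\le\sqrt v\le1+s$. For $s\le0$ we have $1\le1/\sqrt v\le1+|s|$. With the bounds on $F$, this gives

$$\frac{7}{8(1+|s|)}\le\psi'(s)\le2+|s|.$$

Since $1+|x|\le5e^{x^2/72}$, we conclude that

$$\tfrac16\,e^{-x^2/2}\le g_A(x)\le(2+|x|)\,e^{-49x^2/192}\le18\,q(x). \tag{8}$$

The last inequality uses $49/192>1/4$ and $(2+|x|)e^{-x^2/8}\le2+2e^{-1/2}$.

**Step 2: the normalizer.** If $Ae^y$ is Gamma$(A)$, then $y$ has density $A^Ae^{-A}e^{-A\Lambda(y)}/\Gamma(A)$. So in the coordinate $x$ the target density is

$$p_A=\gamma_Ag_A,\qquad\gamma_A=\frac{\sigma A^{A-1/2}e^{-A}}{\Gamma(A)}.$$

By (4), and by substituting $t=1/\zeta$ on $t>1$,

$$\gamma_A=\frac\sigma\pi\int_0^\infty H_A(t)\,dt=\int_0^1\hat\gamma_A(\zeta)\,d\zeta.$$

The Taylor series of $1-t\cot t$ and $\log(t/\sin t)$ have nonnegative coefficients, and $\Phi(t)=t^2/2+\cdots$. So $\Phi(t)/t^2$ increases from $1/2$. It follows that $H_A(t)\le e^{-t^2/2}$ for all $t>0$, and that $H_A(t)\ge e^{-\Phi(1)}>0.58$ for $t\le1$.

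Since $t^2e^{-t^2/2}\le2/e$ and $0.24<\sigma/\pi<0.25$, we obtain

$$\tfrac18\le\hat\gamma_A\le\tfrac12. \tag{9}$$

**Step 3: exactness and smoothness.** Write $\hat p=\hat\gamma_Ag_A$. By (8) and (9), $\varphi/20\le\hat p\le9q$. Also $\delta\le e^{-133/36}<1/40$. Hence $\delta\varphi\le\hat p/2$, and the thresholds (5) lie in $(0,1/2]$.

One trial accepts with probability $1/36$, and its accepted proposal has sub-density $(p_A-\delta\varphi)/(36(1-\delta))$. Summing over the trials and adding the case of no acceptance, $X$ has density

$$\sum_{j=0}^{132}\Big(\frac{35}{36}\Big)^j\,\frac{p_A-\delta\varphi}{36(1-\delta)}+\delta\varphi=p_A.$$

By (8), $\beta\le1$, and $\beta p_A$ is a multiple of $\varphi$. So Prop. 2 gives $T\sim p_A$. A Gamma$(a+1)$ variable times an independent $U_0^{1/a}$ is Gamma$(a)$ (Devroye, 1986, Ch. IX). This proves (R1).

As $t\uparrow\pi$, we have $\Phi(t)\sim\pi/(\pi-t)$, and each derivative of $\Phi$ grows at most polynomially in $1/(\pi-t)$. So $H_A(t)$ is jointly smooth in $(A,t)$, also across $t=\pi\sqrt A$. All other ingredients are smooth and the tree has 134 leaves. By Prop. 2 and Remark 1, $G$ is jointly smooth and in closed form.

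**Step 4: derivatives of the ingredients.** We have $\partial_As=-s/(2A)$. By Step 1,

$$\big|\partial_A[A\Lambda(\psi(s))]\big|=\big|\Lambda(\psi(s))-Ds^2/2\big|\le s^2\le x^2/A.$$

Moreover, $|d\log v/ds|\le1$ and $|d\log F/d\log v|\le2$, so $|(\log\psi')'|\le5/2$. Together these give

$$|\partial_A\log g_A(x)|\le C(1+x^2)/A. \tag{10}$$

Next, $|\Phi(t)-t\Phi'(t)/2|\le C(\Phi+\Phi^2)$ on $(0,\pi)$. Indeed, the left-hand side is continuous, is $O(t^2)$ at $0$, and is $O((\pi-t)^{-2})$ at $\pi$. With $\Phi$ evaluated at $t/\sqrt A$, it follows that

$$A\,|\partial_AH_A(t)|\le C\big(A\Phi+(A\Phi)^2\big)e^{-A\Phi}\le Ce^{-A\Phi/2}\le Ce^{-t^2/4}.$$

With (9), this gives $|\partial_A\log\hat\gamma_A|\le C/A$.

Since $\delta\varphi\le\hat p/2$, we have $|\partial_A\log\alpha_j|\le2|\partial_A\log\hat p|$. By (7) and (10),

$$S+|\partial_A\log\beta|\le\frac CA\Big(1+\max_{0\le j\le133}\xi_j^2\Big). \tag{11}$$

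**Step 5: upper bound.** By (8), for $\eta=1.04$,

$$\mathbb E\beta^{-\eta}\le C\int(2+|x|)^{1+\eta}\exp\Big(\Big[\frac\eta2-\frac{49(1+\eta)}{192}\Big]x^2\Big)dx\le C,$$

because $\eta<49/47$.

Apply (3) with $r=2.02$, using $J\le133$ and $\nabla X=0$. By (11) and Hölder's inequality, $\|\partial_AT\|_{2.02}\le C/A$.

With $s=\sigma T/\sqrt A$, differentiating (6) gives

$$\partial_a\log G=\frac1A+\frac{\sigma\psi'(s)}{\sqrt A}\Big(\partial_AT-\frac T{2A}\Big)-\frac{\log U_0}{a^2}.$$

Here $\psi'(s)\le2+|T|$, and each moment of $T$ is bounded uniformly in $A$ because $p_A\le9q$. By Hölder's inequality, the middle term has $L^{2.01}$ norm at most $CA^{-3/2}$. The last term is independent of it and has variance $a^{-4}$. This proves the upper bound.

Each moment of $G$ is locally bounded in $a$, and $\partial_aG=G\,\partial_a\log G$. Another application of Hölder's inequality gives (R3) with $r=2$.

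**Step 6: lower bound.** Let $L=\log\tilde G$. Each moment of $L$ is locally bounded, and

$$\operatorname{Var}L=\sum_{n\ge0}(a+n)^{-2}.$$

Fact 1 applies to $L$, and by Hölder's inequality it applies to $L^2$ with $r=3/2$. Hence

$$\operatorname{Cov}(L,\partial_aL)=\tfrac12\,\partial_a\operatorname{Var}L=-\sum_{n\ge0}(a+n)^{-3}.$$

Comparison with integrals gives

$$\sum_{n\ge0}(a+n)^{-2}\le a^{-2}+a^{-1},\qquad\sum_{n\ge0}(a+n)^{-3}\ge\max\big(a^{-3},\tfrac12a^{-2}\big)\ge\tfrac13(a^{-3}+a^{-2}).$$

By Cauchy–Schwarz,

$$\operatorname{Var}(\partial_aL)\ge\frac{(a^{-3}+a^{-2})^2}{9\,(a^{-2}+a^{-1})}=\frac{a^{-3}+a^{-4}}9.$$

**Step 7: Beta and Dirichlet.** Independent Gamma variables divided by their sum are Dirichlet distributed. The normalized vector is the softmax of $(\log G_k)_k$. The softmax is elementary, smooth and Lipschitz, so closed form, smoothness and finite gradient variance carry over from Steps 3 and 5. ∎
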